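\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}

\title{Index Policies or Exponential Time:\\ A Dichotomy for Halting Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a halting bandit the game ends when the first of $N$ independent projects halts. We let the controller receive a function $u$ of the sum of the projects' final rewards, and determine the complexity of her problem for every $u$ of at most exponential growth. If $u$ is affine or exponential, an index policy is optimal. For every other $u$, finding an optimal activation is EXPTIME-hard, so unconditionally there is no polynomial-time algorithm. The plain sum of the rewards becomes equally hard if it is forfeited on a catastrophic halting, or if projects may fail to halt.
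\end{abstract}

\section{Introduction}

A controller has several independent projects. In each round she advances one of them while the others stay frozen, and the game ends as soon as one project halts. Cowan, Katehakis and Ross \cite{CKR} showed that index policies are optimal for a number of payouts made at that moment, all of which reduce to the sum of the projects' final rewards. Many natural objectives are not sums. The controller may be risk averse, she may need to reach a target, or she may care only about her best project. We ask which terminal payouts can be optimized efficiently, by indices or by any other method.

Our main model pays $u(w)$, where $w$ is the sum of the projects' final reward vectors and $u$ is a fixed function. We also treat four related schemes: a terminal payout added to the classical discounted bandit, a risk-averse controller, a payout that is lost when the halting is a catastrophe, and projects that need not halt at all. The last of these is proposed for further study in \cite{CKR}.

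The central result, Theorem \ref{thm:main}, is that only two cases occur. If $u$ is affine or exponential, an optimal index policy is found by Gaussian elimination. Otherwise the problem is EXPTIME-hard, and for some $c>0$ no algorithm solves instances of size $n$ in time $O(2^{n^c})$. Thus index theory already covers every payout function for which the problem can be solved exactly in polynomial time. For example, an index maximizes the probability that the total is at least $1$, while maximizing the probability that it is at least $2$ is EXPTIME-complete.

The dividing line is whether the reward of a frozen project can reverse the controller's preference between two lotteries over halting outcomes. We show that any such reversal gives the projects one shared bit, and that this bit suffices to make an optimal policy run an arbitrary alternating computation. The obstacle is that bandits are a very weak computing device. A project has no internal decisions, its transitions never depend on another project, and it may be activated at any time. All coordination has to come from the payout.

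The tractable case is essentially known. The affine case goes back to Gittins \cite{Git}, and halting versions appear in \cite{DTW,Son,CKR}. Multiplicative rewards were solved by Nash \cite{Nash}. The closest earlier work is that of Denardo, Park and Rothblum \cite{DPR} and Denardo, Feinberg and Rothblum \cite{DFR}, who give efficient algorithms for terminating bandits with linear or exponential utility. That these two families are the ones whose preferences do not depend on wealth is classical \cite{Pfa,Bell}. Our contribution is the lower bound for all remaining payouts. Converse results such as those for non-geometric discounting \cite{BF} and switching costs \cite{BS} exclude index policies, but do not exclude other efficient methods.

Among lower bounds, Papadimitriou and Tsitsiklis \cite{PT} proved PSPACE-hardness for restless bandits, whose passive projects move, and EXPTIME-completeness for queueing network control. Littman \cite{Lit} proved EXPTIME-completeness for succinct decision processes with coupled transitions. Haase and Kiefer \cite{HK} proved it for a single decision process whose costs and target set are given in binary. In our main theorem the passive projects are frozen, the transitions are independent, and $u$ and all rewards and probabilities are fixed in advance. A deterministic relative is the interleaving of finite words under a fixed regular constraint, for which Amarilli and Paperman \cite{AP} prove NP-hardness results and conjecture a dichotomy.

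Section 2 sets up the model and defines reversals. Section 3 identifies the payouts without a reversal and gives their index policy. Section 4 turns a reversal into a simulation and proves the dichotomy, using a large halting probability. Section 5 treats the four further schemes. There the lower bound holds for every discount factor, and for two of the schemes we also prove hardness of approximation. Three auxiliary proofs are deferred to Section 6.

\section{Problem Formulation}

\subsection{Probability Framework}

There are $N\ge2$ independent bandits with disjoint state sets. Each is a finite Markov chain with rational transition probabilities. Its states are either \emph{live} or \emph{halted}, and it starts in a given live state. Every state $x$ carries a reward vector $X(x)\in\N^d$, where $\N=\{0,1,\dots\}$. We write $X^i_t$ for the reward of bandit $i$ after $t$ activations.

In each round $s=0,1,\dots$ a non-anticipatory policy $\pi$ activates one bandit, which makes one transition. Let $T^i_\pi(s)$ be the number of activations of bandit $i$ before round $s$. Let $\sigma_\pi$ be the number of rounds played when some bandit first enters a halted state. For a \emph{payout function} $u:\N^d\to\mathbb R$, set
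\begin{equation}\label{eq:value}
V_\pi=\E\Big[u\Big(\sum_{i=1}^N X^i_{T^i_\pi(\sigma_\pi)}\Big)\Big],\qquad V^*=\sup_\pi V_\pi .
\end{equation}
The case $d=1$, $u(w)=w$ is the collective payout of \cite{CKR}. Unless stated otherwise, two assumptions are in force. Here $|w|$ is the sum of the coordinates of $w$.

\medskip
\noindent\textbf{Assumption 1:} From every live state, the probability of halting on the next activation is positive.

\smallskip
\noindent\textbf{Assumption 2:} There is a constant $C_0$ with $|u(w)|\le C_0^{\,1+|w|}$ for all $w$.
\medskip

An instance has \emph{discount factor $\beta$} if every activation halts with probability $h=1-\beta$.

\begin{remark}\label{rem:scope}
Rewards in $\Z$ with a utility $v$ are covered by $u(w_1,w_2)=v(w_1-w_2)$. If the coordinates of $w$ count items of each of $d$ grades, then $u$ may be any symmetric function of the items held at the end, such as the best or the worst grade.
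\end{remark}

\subsection{Index Policies Versus General Algorithms}

The problem is a finite Markov decision process on the \emph{joint states} $\bx=(x^1,\dots,x^N)$. Its optimal value function is the unique solution of the optimality equation. An \emph{optimal activation} at $\bx$ is one that attains the maximum in that equation, and a policy that always makes optimal activations is optimal \cite{Put}.

An \emph{index policy} ranks all live states once, and always activates the bandit whose current state ranks highest. We call it optimal if it is optimal from every joint state. Our negative results allow the ranking to depend on the data of all the bandits.

The function $u$ is fixed and is not part of the input. An instance lists its reward vectors in unary and its probabilities in binary, and $n$ denotes its size. We call $u$ \emph{efficiently computable} if it is rational valued and $u(w)$ can be computed in time polynomial in $|w|$.

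\begin{definition}[Reversal]\label{def:rev}
Given $z\in\N^d$ and finitely supported probability distributions $\mu,\nu$ on $\N^d$, put
\begin{equation}\label{eq:AB}
A(j)=\sum_y\mu(y)\,u(jz+y),\qquad B(j)=\sum_y\nu(y)\,u(jz+y).
\end{equation}
The triple $(z,\mu,\nu)$ is a \emph{reversal} of $u$ if $A(0)>B(0)$ and $A(1)<B(1)$.
\end{definition}

Since the inequalities are strict, $\mu$ and $\nu$ can always be taken rational.

\medskip
\noindent\textbf{Example 1.} Let $u(w)=\mathbf 1\{w\ge2\}$ and $z=1$. Let $\mu$ be uniform on $\{0,2\}$ and let $\nu$ be the point mass at $1$. Then $A(0)=\frac12>0=B(0)$ and $A(1)=\frac12<1=B(1)$.

The payout ``best of the final grades'', with grades $0,1,2$, also has a reversal. A sure $1$ is preferred to a one-third chance of $2$ (and otherwise $0$), but not when another bandit already holds a $1$.

\section{Maximizing Payouts Without a Reversal}

Call $u$ \emph{affine} if $u(w)=c+b\cdot w$. Call it \emph{exponential} if $u(w)=c+c'\lambda^w$, where $\lambda\in[0,\infty)^d$, $\lambda^w=\prod_k\lambda_k^{w_k}$ and $0^0=1$. Thus $\mathbf 1\{w\ge1\}=1-0^w$ is exponential. We need the following form of the classical characterization \cite{Pfa,Bell}.

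\begin{proposition}\label{prop:class}
A payout function has no reversal if and only if it is affine or exponential.
\end{proposition}

\begin{proof}
For affine or exponential $u$, the difference $A(1)-B(1)$ is a nonnegative multiple of $A(0)-B(0)$, so there is no reversal.

Conversely, let $u$ be non-constant with no reversal. On the finitely supported signed measures $\eta$ of total mass zero, define $L_z\eta=\sum_y\eta(y)u(z+y)$. Each nonzero $\eta$ is a positive multiple of some $\mu-\nu$, so $L_0\eta>0>L_z\eta$ is impossible. Fix $\eta_0$ with $L_0\eta_0=1$. If $L_0\eta=0$, then $L_z(\eta_0+t\eta)\ge0$ for all real $t$, and hence $L_z\eta=0$. Therefore $L_z=a(z)L_0$ with $a(z)\ge0$. Applying this to $\delta_y-\delta_0$ and writing $v=u-u(0)$ gives
\begin{equation}\label{eq:func}
v(z+y)=v(z)+a(z)v(y).
\end{equation}
If $a\equiv1$, then $u$ is affine. Otherwise choose $y$ with $a(y)\ne1$. The symmetry of \eqref{eq:func} in $z$ and $y$ gives $v(z)(a(y)-1)=v(y)(a(z)-1)$. So $v=c'(a-1)$ for a constant $c'\neq0$. Now \eqref{eq:func} says that $a(z+y)=a(z)a(y)$ for all $z,y$, and $u$ is exponential.
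\end{proof}

Both families are covered by one lemma. Let $P$ be the substochastic matrix of transitions between live states.

\begin{lemma}\label{lem:index}
In place of Assumption 1, suppose only that $P^t\to0$. Let $g\ge0$ and $r$ be functions on the live states, and let $q=g-Pg$. Suppose that activating bandit $i$ at $\bx$ earns $r(x^i)\prod_{j\ne i}g(x^j)$. If the vectors $(r(x),q(x))$ all lie in a closed half-plane whose boundary passes through the origin, then an index policy maximizes the expected total earnings. It is found with $O(n^3)$ arithmetic operations and comparisons, and in polynomial time for rational data.
\end{lemma}

This is a version of the results of \cite{Nash,DPR,DFR} that allows $g$ to vanish. It is proved in Section 6.

\begin{theorem}[Index Policies for Affine and Exponential Payouts]\label{thm:index}
If $u$ is affine or exponential, every instance has an optimal index policy. If $u$ is also efficiently computable, that policy can be found in polynomial time.
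\end{theorem}

\begin{proof}
Let $x'$ be the random successor of $x$. For affine $u$, take $g\equiv1$ and $r(x)=b\cdot\E[X(x')-X(x)]$. Then $q\ge0$. For exponential $u$, take $g(x)=\lambda^{X(x)}$ and $r(x)=c'\,\E[\lambda^{X(x')};\,x'\text{ halted}]$. Then $r$ has constant sign. In both cases the expected total earnings differ from $V_\pi$ by a quantity that does not depend on $\pi$, and Lemma \ref{lem:index} applies.
\end{proof}

\section{Maximizing Payouts With a Reversal}

We first simulate a machine by chains that move in matched pairs. We then enforce the pairing through one shared bit, and finally obtain that bit from a reversal.

\subsection{Handshake Systems}

\begin{definition}[Handshake System]
A \emph{handshake system} is a finite family of independent finite Markov chains with given initial states. Each chain is a \emph{sender} or a \emph{receiver}, and each state \emph{offers} one channel in $\{1,\dots,K\}$. In a \emph{handshake}, the controller selects a sender and a receiver that offer the same channel, and each makes one transition. The system is \emph{safe} if she can make infinitely many handshakes with probability one.
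\end{definition}

By a \emph{machine} we mean a one-tape Turing machine confined to a number of cells that is a fixed polynomial in the input length. Its head starts on an end marker. Each control state is a \emph{choice} state, a \emph{coin} state, or the \emph{rejecting} state. For each non-rejecting state and scanned symbol there are two instructions, possibly equal. The controller selects one in a choice state, and a fair coin selects one in a coin state. The machine is \emph{safe} on an input if she can avoid rejection with probability one.

We use two published results.

\begin{itemize}
\item[(F1)] EXPTIME equals alternating polynomial space \cite{CKS}. Take an alternating machine that stops on all branches, read its universal states as coin states, and let it idle forever after accepting. It follows that every language in EXPTIME is the set of inputs on which some machine is safe.
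\item[(F2)] Every language in PSPACE has a polynomial-time interactive proof with public coins and perfect completeness \cite{LFKN,Sha}. So it has a machine that is safe on inputs in the language, and that on other inputs rejects within polynomially many steps with probability at least $\frac12$, under every strategy.
\end{itemize}

\begin{proposition}\label{prop:sim}
From a machine and an input one can construct in polynomial time a handshake system with the following properties. Its chains have at most six states, and its transition probabilities lie in $\{0,\frac12,1\}$.
\begin{enumerate}
\item[(a)] It is safe if and only if the machine is safe on the input.
\item[(b)] If every strategy for the machine rejects within $T$ steps with probability at least $\frac12$, then every strategy makes more than $4T$ handshakes with probability at most $\frac12$.
\item[(c)] Inputs of equal length give systems that differ only in the initial states of the receivers. If the machine starts in a choice state, there are two senders, one for each initial instruction, and the sender used in the first handshake of an infinite play is the one whose instruction is executed.
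\end{enumerate}
\end{proposition}

The proof, in Section 6, is the standard token simulation known from Petri nets \cite{JLL}.

\subsection{Flags and Scores}

A bandit controller activates one chain at a time and is never forbidden a move. We now replace the handshake rule by scores.

Choose $J=O(\log K)$ and distinct words of length $J$ over the letters $\{\mathsf L,\mathsf R\}$, one for each channel, all beginning with $\mathsf R$. A sender state is assigned the word of its channel. A receiver state is assigned the complement of that word, in which $\mathsf L$ and $\mathsf R$ are exchanged.

Replace every state by a path of $2J$ states that spells its word. The letter $\mathsf L$ becomes the pair of states \emph{listen, acknowledge}, and $\mathsf R$ becomes the pair \emph{raise, lower}. From the last state of a path, the chain makes its original transition to the head of another path. Each new state $x$ has the following data.
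\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
state & flag $f(x)$ & flag change $\Delta(x)$ & guard $\gamma(x)$ & level $\ell(x)$\\
\hline
listen & 0 & 0 & 0 & 2 in the first letter, 3 later\\
raise & 0 & $+1$ & 0 & 2 in the first letter, 3 later\\
acknowledge & 0 & 0 & 1 & 4\\
lower & 1 & $-1$ & 1 & 1\\
\hline
\end{tabular}
\end{center}
The name and level of a state form its \emph{kind}, so there are six kinds. We call the result the \emph{flag system}. Any chain may be activated in any round.

Let $W_s$ be the sum of all current flags at the start of round $s$, so that $W_0=0$. Activating a chain in state $x$ \emph{scores} $\ell(x)$ if $W_s=\gamma(x)$, and scores $0$ otherwise.

\begin{definition}[The Script]
The \emph{script} is the following sequence of kinds, with period $4J$. A period consists of $J$ quadruples (listen, raise, acknowledge, lower). The levels are $(2,2,4,1)$ in the first quadruple and $(3,3,4,1)$ in the others. We write $\ell^*_s$ for the scripted level of round $s$.
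\end{definition}

\begin{proposition}\label{prop:script}
The flag system has the following properties.
\begin{enumerate}
\item[(a)] The ways to follow the script through a period are exactly the available handshakes, and the sender is the chain activated in the second round of the period. Along the script all guards are met. In particular, the script can be followed forever with probability one if and only if the handshake system is safe.
\item[(b)] Suppose that a play first departs from the script in round $s$. Then there is $s'\in\{s,s+1\}$ such that $W_{s'}\le1$ and round $s'$ scores at most $\ell^*_{s'}-1$. If $s'=s+1$, round $s$ scores exactly $\ell^*_s$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) At the start of a period every chain is at the head of a path. The script first calls for a listen of level $2$, which selects a receiver. It then calls for a raise of level $2$, which selects a sender. For the rest of the period all other chains remain at level $2$, so only these two can supply the scripted kinds. They can supply a later quadruple exactly when one has the letter $\mathsf L$ and the other has $\mathsf R$. Hence they complete the period exactly when their words are complementary, that is, when they offer the same channel. Both have then made one original transition. Within each quadruple $W$ takes the values $0,0,1,1$, which are the guards.

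(b) Let the current quadruple have levels $(v,v,4,1)$. At its start $W=0$, and every chain is at a listen or a raise of level at most $v$. Consider a departure in each of its four rounds.

In the first round, it scores less than $v$ unless it is a raise of level $v$. After such a raise $W=1$, and the only current state with guard $1$ is a lower. So the next round scores at most $1<v$.

In the second round, $W=0$ and the chain that listened has guard $1$. A departure scores less than $v$ unless it is another listen of level $v$. After such a listen $W$ is still $0$, so the next round scores at most $3<4$.

In the third round, $W=1$ and the current states with guard $1$ are one acknowledge and one lower. A departure scores at most $1<4$.

In the fourth round, $W=1$ and only the lower has guard $1$. A departure scores $0<1$.
\end{proof}

\subsection{Equivalent Halting Bandits}\label{sec:equiv}

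Fix a rational reversal $(z,\mu,\nu)$ of $u$. With $A,B$ as in \eqref{eq:AB}, put
\[
\Phi=(A+B)/2,\qquad D=A-B,\qquad\text{so that}\qquad D(0)>0>D(1).
\]
By Assumption 2 there is an integer $C\ge2$ with $|A(j)|,|B(j)|\le C^{j+1}$ for all $j$. Choose rationals $\varepsilon$ and $\beta$ with
\begin{equation}\label{eq:const}
0<\varepsilon\le\tfrac1{40}\min\{1,D(0),-D(1)\},\qquad 0<\beta\le\beta_0:=\frac{\varepsilon}{32C^4}.
\end{equation}

Turn each chain of the flag system into a bandit. The live state $x$ has reward $f(x)z$. When activated there, the bandit moves as in the flag system with probability $\beta$. With probability $h=1-\beta$ it halts with reward $f(x)z+y$, where $y$ has the distribution
\[
\big(\tfrac12+p(x)\big)\mu+\big(\tfrac12-p(x)\big)\nu .
\]
The number $p(x)$, chosen below, depends only on the kind of $x$. If this activation halts when the flags sum to $W$, the expected payout is $\Phi(W)+p(x)D(W)$. Define
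\begin{equation}\label{eq:R}
R(x,W)=h\,p(x)D(W)+\beta\big[\Phi(W+\Delta(x))-\Phi(W)\big].
\end{equation}
Equivalently, $R(x,W)=h[\Phi(W)+p(x)D(W)]+\beta\Phi(W+\Delta(x))-\Phi(W)$.

Since the halting probability is constant, we may run a policy forever on the flag system and discount by $\beta$. If $x_s$ is the state activated in round $s$, telescoping gives
\begin{equation}\label{eq:tele}
V_\pi=\E\sum_{s\ge0}\beta^s h\big[\Phi(W_s)+p(x_s)D(W_s)\big]=\Phi(0)+\E\sum_{s\ge0}\beta^sR(x_s,W_s).
\end{equation}

As $D(0)$ and $D(1)$ are nonzero, we can choose a rational $p(x)$ for each of the six kinds so that
\begin{equation}\label{eq:right}
\big|R(x,\gamma(x))-\varepsilon\ell(x)\big|\le\beta\varepsilon/8 .
\end{equation}
For $W\le1$, the second term of \eqref{eq:R} has absolute value at most $2\beta C^3\le\varepsilon/8$. Hence
\[
0<h\,p(x)D(\gamma(x))<5\varepsilon .
\]
This has two consequences. First, $|p(x)|\le\frac14$ by \eqref{eq:const}, so the mixture above is a probability distribution. Second, $p(x)D(1-\gamma(x))<0$, because $D$ changes sign. Therefore
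\begin{equation}\label{eq:wrong}
R(x,W)\le\varepsilon/8\qquad\text{when }W\le1\text{ and }W\ne\gamma(x).
\end{equation}

All plays that follow the script have the same sequence of kinds and of values $W_s$. So they have the same sequence $R^*_s=R(x_s,W_s)$, which is periodic, and is positive by \eqref{eq:right}. Put
\[
\theta=\Phi(0)+\sum_{s\ge0}\beta^sR^*_s .
\]

\begin{theorem}[Optimality of the Script]\label{thm:script}
Every policy has $V_\pi\le\theta$, with equality if and only if it follows the script with probability one. Consequently $V^*=\theta$ if the handshake system is safe, and $V^*<\theta$ otherwise.
\end{theorem}

\begin{proof}
Take a play that first departs in round $s$, and let $s'$ be given by Proposition \ref{prop:script}(b). We bound $\sum_t\beta^t\big(R(x_t,W_t)-R^*_t\big)$ term by term. The terms with $t<s$ vanish.

If $s'=s+1$, round $s$ has the scripted score. By \eqref{eq:right} its term is at most $\beta^s\cdot\beta\varepsilon/4=\beta^{s'}\varepsilon/4$.

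In round $s'$ the score falls short by at least $1$, and $W_{s'}\le1$. By \eqref{eq:right} and \eqref{eq:wrong}, its term is at most $\beta^{s'}(-\varepsilon+\varepsilon/8+\varepsilon/8)$.

In round $s'+j$ with $j\ge1$, the flags sum to at most $j+1$ before the activation and at most $j+2$ after it. So \eqref{eq:R} is at most $\frac12C^{j+2}+2\beta C^{j+3}\le C^{j+3}$. Since $R^*_t>0$, these rounds together contribute at most
\[
\beta^{s'}\sum_{j\ge1}\beta^jC^{j+3}\le\beta^{s'}\cdot2\beta C^4\le\beta^{s'}\varepsilon/16 .
\]

The total is at most $\beta^{s'}\varepsilon(\frac14-\frac34+\frac1{16})<0$. The first claim now follows from \eqref{eq:tele}. The second follows from Proposition \ref{prop:script}(a) and the existence of an optimal policy.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}[Index Policy or Exponential Time]\label{thm:main}
Let $u:\N^d\to\mathbb R$ satisfy Assumption 2. If $u$ is affine or exponential, every instance has an optimal index policy. Otherwise there is $\beta_0>0$ such that, for each fixed rational $\beta\in(0,\beta_0]$, the following hold for instances with discount factor $\beta$.
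\begin{enumerate}
\item[(i)] Finding an optimal activation is EXPTIME-hard. There is $c>0$ such that no algorithm finds one in time $O(2^{n^c})$.
\item[(ii)] If $u$ is efficiently computable, deciding whether $V^*\ge\theta$ for a given rational $\theta$ is EXPTIME-complete.
\item[(iii)] Some instance has no optimal index policy.
\end{enumerate}
\end{theorem}

Together with Proposition \ref{prop:class} and Theorem \ref{thm:index}, this gives the following equivalence.

\begin{corollary}
For an efficiently computable payout function $u$, the following are equivalent: every instance has an optimal index policy; optimal activations can be found in polynomial time; they can be found in time $2^{n^{o(1)}}$; $u$ has no reversal; $u$ is affine or exponential.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first claim is Theorem \ref{thm:index}. In the remaining case $u$ has a reversal by Proposition \ref{prop:class}, and we take $\beta_0$ from \eqref{eq:const}.

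\emph{Step 1: The reduction.} The data $z,\mu,\nu,\beta$ and the six values of $p$ are rational constants that do not depend on the machine or its input. So the constructions of Sections 4.1--4.3 take polynomial time, and they never evaluate $u$. By Proposition \ref{prop:sim}(a) and Theorem \ref{thm:script}, $V^*\ge\theta$ if and only if the machine is safe on the input.

\emph{Step 2: The value.} If $u$ is efficiently computable, then $\theta$ is a rational that can be computed in polynomial time, since $R^*_s$ has period $4J$. Hardness in (ii) follows from (F1). For membership, there are at most $2^n$ joint states, and $V^*$ is given by a linear program with one variable for each \cite{Put}.

\emph{Step 3: Optimal activations.} Let $\mathcal L$ be in EXPTIME. Its complement is also in EXPTIME, so (F1) gives a machine for each. Combine them into one machine whose first step chooses which of the two to run. It is safe on every input, and exactly one initial instruction keeps it safe. Let $S_{\rm yes}$ and $S_{\rm no}$ be the two senders of Proposition \ref{prop:sim}(c).

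By Theorem \ref{thm:script}, every optimal policy follows the script forever. Its second activation is therefore $S_{\rm yes}$ if the input is in $\mathcal L$, and $S_{\rm no}$ if it is not. So two calls to a procedure that returns optimal activations decide $\mathcal L$.

By the time hierarchy theorem \cite{HS}, we may choose $\mathcal L$ so that inputs of length $m$ cannot be decided in time $O(2^m)$. The instances have size $n=O(m^k)$ for some $k$, and (i) follows with $c=1/(2k)$.

\emph{Step 4: Index policies.} Apply Step 3 to a language that contains one of two inputs of equal length and not the other. The two instances have the same bandits and differ only in the initial joint state. At the second activation, $S_{\rm yes}$ and $S_{\rm no}$ are both still in their initial states. An optimal index policy would have to rank each of these two states above the other.
\end{proof}

\begin{remark}
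In the hard instances each bandit has $O(\log N)$ states, and every live reward is $0$ or $z$. Parts (i) and (iii) apply to functions with irrational values, such as $\sqrt w$ and $\log(1+w)$.

For efficiently computable $u$, Assumption 2 can be dropped if $\beta$ is allowed to vary with the instance. The bound on $|A(j)|$ and $|B(j)|$ is needed only for $j\le N$. So $C$, $\beta$ and $p$ can be computed from $N$ in polynomial time.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} concerns exact optimization, as index theorems do. Its discount factor is small, and the loss from a late departure from the script can be doubly exponentially small. We do not know whether the theorem holds at every discount factor for every $u$. The next section obtains every discount factor, and in some cases an inverse-polynomial loss, for particular schemes.
\end{remark}

\section{Further Payout Schemes}

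We consider four variations of \eqref{eq:value}.

\medskip
\noindent\textbf{1.} The \emph{Activation Reward} model (AR). Besides the terminal payout, the controller earns a rational reward $r(x)$, given in binary, whenever she activates a bandit in state $x$. With discount factor $\beta$, this is the model of \cite{Git} with a terminal payout added.

\smallskip
\noindent\textbf{2.} The \emph{Risk-Averse} model (RA). Rewards lie in $\Z$, and $u:\Z\to\mathbb R$ is nondecreasing and concave. There are no activation rewards.

\smallskip
\noindent\textbf{3.} The \emph{Success or Catastrophe} model (SC). Rewards are rational, and each halted state is a success or a catastrophe. The controller receives the sum of the final rewards after a success, and nothing after a catastrophe.

\smallskip
\noindent\textbf{4.} The \emph{Non-Terminating} model (NT). Rewards are rational, and Assumption 1 is dropped. As in the example that closes Section 3 of \cite{CKR}, a game that never ends pays nothing. Otherwise it pays the final reward of the halting bandit (the \emph{solo} version) or the sum of all final rewards (the \emph{collective} version).

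\medskip
For the first two models the dichotomy holds at every discount factor.

\begin{theorem}[Every Discount Factor]\label{thm:every}
Fix any rational $\beta\in(0,1)$, and let $u$ satisfy Assumption 2. In model AR an index policy is optimal if $u$ is affine. In model RA an index policy is optimal if $u$ is affine or exponential. In all other cases of these two models, conclusions (i)--(iii) of Theorem \ref{thm:main} hold for instances with discount factor $\beta$.
\end{theorem}

\begin{proof}
The positive claims follow from Theorem \ref{thm:index} and Remark \ref{rem:scope}. For AR, add the activation rewards to $r$ in the proof of that theorem.

For hardness we first need functions $A,B$ with $A(0)>B(0)$ and $A(1)<B(1)$. In RA they come from Proposition \ref{prop:class}. In AR, since $u$ is not affine, there are $z,y$ with $u(z+y)-u(z)\ne u(y)-u(0)$. Taking $\delta_y$ and $\delta_0$ as $\mu$ and $\nu$, in the appropriate order, gives $A(0)-B(0)>A(1)-B(1)$. Choose a rational number strictly between these two differences, and pay it as a bonus whenever a halting outcome is drawn from $\nu$. This adds the bonus to $B$, and in expectation it is an activation reward. Section \ref{sec:equiv} then applies unchanged.

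Choose $M$ with $\beta^M\le\beta_0$, and construct the instance of Section \ref{sec:equiv} with discount factor $\beta^M$. Replace each live state by $M$ copies in series. Each copy halts with probability $h=1-\beta$, with the same distribution of halting outcomes as the original state. Call a bandit \emph{busy} when it is at a copy other than the first. An \emph{interruption} is an activation made while another bandit is busy.

Policies without interruptions correspond to policies for the instance with discount factor $\beta^M$, and have the same values. So the proof of Theorem \ref{thm:main} carries over, with $M+1$ calls in Step 3, once we make a first interruption strictly suboptimal.

In AR, let $U=C^{N+1}$, which bounds $|A(j)|$ and $|B(j)|$ for $j\le N$. At halting, charge $3U/h$ for each busy bandit other than the one that halts. Continuing without interruption is worth at least $-U$, while interrupting is worth at most $U-3U$. The charge can be implemented by activation rewards. Indeed, it is a sum of terminal values $Y(x^i)$, with $Y=-3U/h$ on busy states and $Y=0$ elsewhere, so it has the same effect as the rewards $\E[Y(x')]-Y(x)$.

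In RA, choose $m=O(N)$ so that $[-m,m]$ contains every total $jz+y$ with $0\le j\le N$ and $y$ in the support of $\mu$ or $\nu$. Put $u_-=u(-m)$ and $u_+=u(m)$. The reversal forces $u_-<u_+$. Give every busy state the reward $-\lceil2m+2m/h\rceil$, and leave the halted rewards unchanged. Every payout is still at most $u_+$. If an interruption halts, the total is at most $-m-2m/h$, where by concavity $u\le u_--(u_+-u_-)/h$. So interrupting is worth at most
\[
hu_--(u_+-u_-)+\beta u_+=u_--h(u_+-u_-)<u_- .
\]
Continuing without interruption is worth at least $u_-$.
\end{proof}

For model SC we use a second simulation, in which the sum of the flags serves as a counter. As before, each state has a flag $f(x)\in\{0,1\}$, a deterministic flag change $\Delta(x)$ and a guard $\gamma(x)$, and $W_0=0$. Guards may now exceed $1$. An activation is \emph{clean} if $W_s=\gamma(x_s)$.

\begin{proposition}\label{prop:ladder}
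From a handshake system with $K$ channels one can construct in polynomial time such a system, with $N$ chains and guards at most $H=K+2$, that has the following properties.
\begin{enumerate}
\item[(a)] Every strategy for the handshake system can be carried out by clean activations.
\item[(b)] Every policy induces a strategy for the handshake system. On a play that begins with more than $4NT$ clean activations, the induced strategy makes at least $T$ handshakes. The sender of the first handshake is the first chain activated.
\end{enumerate}
\end{proposition}

The proof is in Section 6.

\begin{theorem}[Success or Catastrophe]\label{thm:sc}
Consider model SC with all live rewards in $\{0,1\}$. For each fixed rational discount factor in $(0,1)$, deciding whether $V^*\ge\theta$ is EXPTIME-complete, and finding an optimal activation is EXPTIME-hard.

If the discount factor is part of the input, computing $V^*$ to within $1/k$ is PSPACE-hard, even when $k$ and all numerators and denominators are written in unary. This last statement also holds in model AR, for every efficiently computable concave $u$ on $\Z$ that is not affine.
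\end{theorem}

\begin{proof}
Take the system of Proposition \ref{prop:ladder}, any rational $\theta$, and $\kappa=1/(8(H+\beta/h))$. For a state $x$ with guard $\gamma$ and flag change $\Delta$, put
\[
c(x)=\frac12+2\kappa\Big(\gamma-\frac{\beta\Delta}{h}\Big)\in\Big[\frac14,\frac34\Big],\qquad
a(x)=\frac1{c(x)}\Big[\theta-\kappa\gamma^2-\frac\beta h\Big(\kappa\Delta^2+\frac\Delta2\Big)\Big].
\]
Give $x$ the reward $f(x)$. When activated, it makes its transition with probability $\beta$ and otherwise halts. A halting is a success with probability $c(x)$, and then has reward $f(x)+a(x)$. With $\Psi(W)=\kappa W^2+W/2+\theta$, direct expansion gives
\[
h\,c(x)\big(W+a(x)\big)+\beta\Psi(W+\Delta)-\Psi(W)=-h\kappa(W-\gamma)^2 .
\]
Telescoping as in \eqref{eq:tele},
\begin{equation}\label{eq:quad}
V_\pi=\theta-h\kappa\,\E\sum_{s\ge0}\beta^s\big(W_s-\gamma(x_s)\big)^2 .
\end{equation}
So $V_\pi\le\theta$, with equality exactly when all activations are almost surely clean. By Proposition \ref{prop:ladder}, $V^*\ge\theta$ if and only if the handshake system is safe. The EXPTIME claims follow as in Steps 2 and 3 of the proof of Theorem \ref{thm:main}, with the first activation now revealing the answer.

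For approximation, take a machine from (F2) with time bound $T$. Put $s_0=4N(4T+1)+1$ and $\beta=1-1/(2s_0)$, so that $\beta^{s_0}\ge\frac12$, and take $\theta=0$. On inputs in the language, $V^*=0$. On other inputs, Propositions \ref{prop:sim}(b) and \ref{prop:ladder}(b) show that under every policy, with probability at least $\frac12$, one of the first $s_0$ activations is not clean. Then \eqref{eq:quad} gives $V^*\le-h\kappa/4$. This gap and all the data are ratios of polynomially bounded integers.

For model AR, choose $w_0$ and a rational $b$ with
\[
u(w_0+1)-u(w_0)<b<u(w_0)-u(w_0-1).
\]
By concavity, $v(w)=u(w_0+w)-u(w_0)-bw$ vanishes at $0$ and is at most a negative constant elsewhere. Give $x$ the reward $f(x)$, the halted reward $f(x)+w_0-\gamma$, and the activation reward $hb\gamma-\beta b\Delta$. Telescoping with $\Psi(W)=u(w_0)+bW$ gives
\[
V_\pi=u(w_0)+h\,\E\sum_{s\ge0}\beta^s v\big(W_s-\gamma(x_s)\big),
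\]
and the same gap argument applies.
\end{proof}

In \cite{CKR} the collective payout is solved by converting it into a solo payout. When halting is not guaranteed, no such conversion can be carried out in polynomial time, even for finite chains.

\begin{corollary}[Bandits That May Never Halt]
In model NT, the solo version has an optimal index policy that can be found in polynomial time. In the collective version, deciding whether $V^*\ge\theta$ is EXPTIME-complete, and finding an optimal first activation is EXPTIME-hard.
\end{corollary}

\begin{proof}
Let a finished game repeat its payout in every later round. Each version is then a finite average-reward decision process. So it has a stationary deterministic optimal policy, and is solved by a linear program of exponential size \cite[Chapter 9]{Put}.

In the solo version, merge the states of each bandit from which halting is unreachable into one absorbing state. A stationary policy that activates this state does so forever and receives $0$. We may therefore let this state halt surely with payout $0$. Now $P^t\to0$, and Lemma \ref{lem:index} applies with $g\equiv1$ and $r(x)=\E[X(x');\,x'\text{ halted}]$.

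For the collective version, use the instances of Theorem \ref{thm:sc} with $\theta=-(N+1+\beta/h)$. Then $a(x)\le-(N+1)$, so every success pays a negative amount. Replace each catastrophe by a move to an absorbing live state of reward $0$. Once a bandit is there, it is optimal to activate it forever and receive $0$. Before that time, the optimal values and activations are those of the SC instance.
\end{proof}

\section{Proofs of auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:index}]
We follow the state elimination argument of Tsitsiklis \cite{Tsi}. Measure angles counterclockwise across the half-plane, from $0$ to $\pi$, and give the zero vector the angle $0$. Let $e$ be a live state whose vector $(r(e),q(e))$ has the least angle, and let it belong to bandit $i$. Then
\[
r(e)q(y)-r(y)q(e)\ge0\qquad\text{for every live state }y .
\]

Let $P_j$ denote $P$ acting on the $j$th coordinate. Define $T_jV(\bx)=r(x^j)\prod_{k\ne j}g(x^k)+P_jV(\bx)$, so that the optimal value function satisfies $V=\max_jT_jV$. For $j\ne i$ and $x^i=e$,
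\[
(T_iT_jV-T_jT_iV)(\bx)=\big[r(e)q(x^j)-r(x^j)q(e)\big]\prod_{k\ne i,j}g(x^k)\ge0 .
\]
On the joint states with $x^i=e$, let $G=V-T_iV\ge0$. Where $i$ is optimal, $G=0$. Where some $j\ne i$ is optimal, the inequalities $T_iV\ge T_iT_jV\ge T_jT_iV$ give
\[
G\le T_jV-T_jT_iV=P_jG .
\]
Iterating, and using that every bandit halts almost surely, we get $G=0$. So it is optimal to activate $e$ whenever it is present.

If $e$ is the only live state of its bandit, we are done. Otherwise delete it. For the other live states $y,y'$ of bandit $i$, set $m(y)=P(y,e)/(1-P(e,e))$ and
\[
\tilde P(y,y')=P(y,y')+m(y)P(e,y'),\qquad \tilde r(y)=r(y)+m(y)r(e).
\]
Then $\tilde P^t\to0$ and $\tilde q(y)=q(y)+m(y)q(e)$, so the new vectors lie in the same half-plane. Substitute the identity $V=T_iV$ on $\{x^i=e\}$ into the optimality equation. This shows that, on the remaining joint states, $V$ solves the reduced problem with the same optimal activations. By induction, ranking the states in their order of deletion is optimal.

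The computation is Gaussian elimination, and angles are compared by the signs of $2\times2$ determinants and of coordinates. This gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sim}]
Introduce a \emph{control token} $[q,i]$ for each control state $q$ and cell $i$, and a \emph{tape token} $[a,i]$ for each symbol $a$ and cell $i$. Each token $p$ has two channels, $\mathrm{take}(p)$ and $\mathrm{put}(p)$, and one receiver. That receiver alternates between a \emph{full} state offering $\mathrm{take}(p)$ and an \emph{empty} state offering $\mathrm{put}(p)$.

Suppose that an instruction for $(q,a)$, executed at cell $i$, writes $a'$, enters $q'$ and moves to cell $i'$. It gives a sender that cycles through four states, offering
\[
\mathrm{take}[q,i],\quad\mathrm{take}[a,i],\quad\mathrm{put}[a',i],\quad\mathrm{put}[q',i'].
\]
If $q$ is a choice state, its two instructions have separate senders. If $q$ is a coin state, they share one sender, which branches with equal probabilities after its second handshake. The rejecting state has no senders.

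A configuration is represented by the joint state in which all senders are in their first states, and the full receivers are exactly those of the configuration's tokens. From such a state, the only possible handshake takes the unique full control token $[q,i]$. After it no control token is full, so no other sender can move. If the selected sender belongs to a symbol other than the scanned one, no further handshake is possible. Otherwise its next three handshakes are available and forced, and they produce the successor configuration.

Thus, apart from choices that end the play after one further handshake, every four handshakes execute one step of the machine. They offer the same choices with the same probabilities, and no handshake is possible after rejection. This proves (a) and (b). Part (c) holds because the head starts on the end marker.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ladder}]
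For $0\le j\le K+1$, call the step between $W=j$ and $W=j+1$ \emph{rung $j$}. A \emph{trip} $(a,b)$ is a path of four states:
\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & up & top & down & rest\\
\hline
flag & 0 & 1 & 1 & 0\\
guard & $a$ & $H$ & $b+1$ & $0$\\
\hline
\end{tabular}
\end{center}
When activated cleanly, a trip goes up on rung $a$ and down on rung $b$.

Replace each sender state offering channel $k$ by a trip $(0,k)$, and each receiver state offering $k$ by a trip $(k,0)$. The original transition is made on leaving the rest state. For each $j=1,\dots,K+1$, add a \emph{filler} chain that repeats the trip $(j,j)$.

(a) To make a handshake on channel $k$, use the sender, the receiver and the fillers $j\ne k$. These $H$ chains go up in increasing order of rungs and make their top activations. They then come down in decreasing order of rungs, and rest.

(b) In a clean play, a \emph{sweep} starts with an up activation at $W=0$ and is \emph{completed} when $W$ returns to $0$. No chain can rest during a sweep. So each chain is activated at most three times in a sweep and at most once between sweeps. Hence more than $4NT$ clean activations contain $T$ completed sweeps. It remains to show that a completed sweep is one handshake.

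A chain that goes up must make its top activation, at $W=H$, before it can come down. So the sweep begins with one up activation on each rung. Only one chain can go up on rung $K+1$, and it does so at most once per sweep. Therefore, once $W$ leaves $H$ it does not return during that sweep. A chain that went up after this moment could never come down, so in a completed sweep none does. The same $H$ chains thus come down, one on each rung.

Only senders go up on rung $0$, and only receivers come down on it. So the sweep uses exactly one sender, say with channel $k$, and exactly one receiver, say with channel $k'$. Its fillers go up on the rungs $\{1,\dots,K+1\}\setminus\{k'\}$ and come down on the rungs $\{1,\dots,K+1\}\setminus\{k\}$. Each filler uses the same rung in both directions, so $k=k'$.

Finally, a chain must rest before it joins another sweep. We may therefore draw its original transition when the sweep is completed, and reveal the outcome when it rests. The completed sweeps then form a non-anticipatory strategy for the handshake system. The first clean activation is on rung $0$, so it is made by the sender of the first sweep.
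\end{proof}

\end{document}
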